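# From Test Error to Tracking Error: Sharp Bounds for Perception-Based Sampled-Data Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for perception-based feedback optimization depend on the uniform error of the network that estimates the state, whereas supervised learning controls its test error. This paper determines how well an optimizer can be tracked from a test-error guarantee. We consider exponentially stable nonlinear plants with $n$ states, a known steady-state response to the input, additive steady-state disturbances, strongly convex costs, and a sampling period long enough for the plant to settle. The environment drifts by at most $\nu$ per sample, its distribution at each time is dominated by the training conditions, and the state estimate is a Lipschitz function of the state. We construct an offline training distribution and a randomized controller for which a root-mean-square test error $\varepsilon$ gives, up to a transient, a mean tracking error of order
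$$\varepsilon+\nu+\nu\sqrt{\frac{n}{\ln(2+\sqrt n\,\nu/\varepsilon)}}$$
on every horizon. The constant depends only on Lipschitz and convexity constants. A linear plant with a quadratic cost shows that, in the worst case, no training distribution and no controller achieve a better order. For that plant and any training distribution, the usual gradient controller can amplify the test error exponentially in $n$. The same is true of every controller if tracking is measured in mean square.

## 1. Introduction

A network that estimates a state from images is trained to be accurate on average. In a feedback loop, its errors decide which images it sees next, so the loop can settle where the network is wrong. Control analyses usually exclude this by assuming a uniform error bound. Such bounds are expensive. Dean and Recht (2021) show by example that pointwise bounds are needed for worst-case guarantees, and they obtain them from a number of samples exponential in the dimension. Recent synthesis methods likewise require a valid pointwise overbound (Leeman et al., 2026).

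Feedback optimization steers a plant to the solution of an optimization problem that depends on an unknown disturbance (Colombino et al., 2020; Belgioioso et al., 2021). Cothren et al. (2022a,b) place a neural network in this loop. Their sampled-data bound has three persistent terms: the drift of the disturbance, the drift of the optimizer, and the uniform error of the network. We ask whether the last term can be replaced by the test error, and at what price.

We answer both questions for the mean tracking error. The plant and costs are of the type considered by Cothren et al. (2022b). In addition, we require that stability hold on a forward-invariant set, that the sampling period exceed a threshold logarithmic in $n$, that the estimate be Lipschitz in the state, and that the training conditions represent the environment.

* Theorem 1 bounds the mean tracking error by the expression in the abstract. The network is trained once, offline, on steady states. The coefficient of the test error does not depend on the horizon, the dimension, or the size of the operating region.
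* Theorem 2 is a matching worst-case lower bound over all training distributions and all controllers that act on the state estimates. The price of giving up uniform accuracy is a factor of at most order $\sqrt n$ on the *drift*.
* Theorem 3 shows that the loss can be exponential in $n$ if one keeps the gradient controller, or if one asks for a mean-square guarantee.

The closest learning result is that of Mhammedi et al. (2020). They obtain polynomial sample complexity for linear-quadratic control from nonlinear observations, without state labels or known dynamics. They assume Gaussian process noise, learn a new decoder on-policy for each time step, and need data growing as the fourth power of the horizon. The preprint arXiv:2612.35190 also uses an additive disturbance to control distribution shift, through bounds on the closed-loop density. In imitation learning, distribution shift is a known obstruction (Simchowitz et al., 2025). It has been addressed by interactive relabeling (Ross et al., 2011), and by action chunking and noise injection (Laskey et al., 2017; Block et al., 2023; Zhang et al., 2025). We are not aware of an earlier characterization of the optimal tracking error in terms of offline test error and drift.

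We borrow noise injection from this last group of works. Our Gaussian change of measure is standard (see, e.g., Mironov, 2017), and our coarse-to-fine probing resembles zooming in quantized control (Brockett and Liberzon, 2000). The new elements are a hierarchy of probes that repairs perception failures at a summable cost, and the lower bounds.

## 2. Problem Formulation

*Notation.* Norms are Euclidean, $\mathcal B[c,r]$ is a closed ball, and $\Pi$ is Euclidean projection. All maps are measurable. The symbols $C,c_0>0$ denote absolute constants that may change between occurrences.

The plant is
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\quad u\in\mathcal U_c,\quad w\in\mathcal W_c, \tag{1}$$
where $\mathcal U_c$ is compact and convex and $w$ is unknown. The input is held at $u_k$ on $[k\tau,(k+1)\tau)$. A subscript $k$ denotes a value at time $k\tau$.

**Assumption 1 (Plant).** The steady-state map is $h(u,w)=h_u(u)+h_w(w)$. The map $h_u$ is known and continuously differentiable, and its Jacobian has norm at most $\ell_h$. There are $\kappa\ge1$, $a>0$ and a class-$\mathcal K$ function $\gamma$ such that, for constant $u$,
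$$\|x(t)-h(u,w(t))\|\le\kappa e^{-a(t-t_0)}\|x(t_0)-h(u,w(t_0))\|+\gamma(\sup\|\dot w\|).$$
This holds on a set that contains $x_0$ and all steady states, and is forward invariant for all admissible inputs and disturbances.

We call $d=h_w(w)$ the *offset*. Knowing the Jacobian of $h_u$, as gradient controllers do, determines $h_u$ up to a constant that can be absorbed in $d$.

### 2.1 The Optimization Problem and Its Environment

At sample $k$ the controller is given differentiable costs $\phi_k,\psi_k$. Its target is
$$u_k^*=\arg\min_{u\in\mathcal U_c}\ \phi_k(u)+\psi_k(h_u(u)+d_k),\qquad x_k^*=h(u_k^*,w_k). \tag{2}$$

**Assumption 2 (Costs).** The gradient $\nabla\psi_k$ is $\ell_x$-Lipschitz. There is a known closed convex set $\mathcal D\supseteq h_w(\mathcal W_c)$ such that $u\mapsto\phi_k(u)+\psi_k(h_u(u)+c)$ is $\mu$-strongly convex on $\mathcal U_c$ for every $c\in\mathcal D$.

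For $c\in\mathbb R^n$, let $U_k(c)$ solve (2) with $d_k$ replaced by $\Pi_{\mathcal D}(c)$. The gradient of the objective is $\mu$-strongly monotone in $u$ and $\ell_h\ell_x$-Lipschitz in the offset. Adding the optimality conditions for two offsets shows that $U_k$ is $(\ell_h\ell_x/\mu)$-Lipschitz. Hence, with $L=1+(1+\ell_h)\ell_h\ell_x/\mu$,
$$\|U_k(c)-u_k^*\|+\|h(U_k(c),w_k)-x_k^*\|\le L\|c-d_k\|. \tag{3}$$

We call $\theta_k=(w_k,\phi_k,\psi_k)$ the *scenario*. Let $P$ be a distribution of scenarios from which training data can be collected, and let $K$ be the horizon.

**Assumption 3 (Environment).** The disturbance, costs and initial data are exogenous, possibly random, and independent of the controller's randomization. Moreover, for some $\nu>0$:

(i) $\|d_{k+1}-d_k\|$, $\|x_{k+1}^*-x_k^*\|$ and $\gamma(\sup\|\dot w\|)$ are at most $\nu$;

(ii) the law of $\theta_k$ is at most $2P$, as a measure, for each $k<K$.

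No independence or mixing in time is required. Condition (ii) holds for every stationary environment with marginal $P$. It also holds for an arbitrary trajectory entered at a time uniform on its first $K$ samples, with $P$ the empirical law of its first $2K$ samples.

### 2.2 Perception Maps and Test Error

The controller receives $\hat x_k=\hat p(\zeta_k)$, where $\zeta_k=q(x_k)$ is an image, $q$ is unknown, and $\hat p$ is a fixed trained network. Put $e(x)=\hat p(q(x))-x$. The *test error* under a distribution $Q$ of states is
$$\hat\varepsilon=\Big(\int\|e(x)\|^2\,dQ(x)\Big)^{1/2}.$$
Fix a target accuracy $\varepsilon>0$.

**Assumption 4 (Perception).** For some $\Lambda\ge1$ and all $x,x'$,
$$\|\hat p(q(x))-\hat p(q(x'))\|\le\Lambda\|x-x'\|+\varepsilon .$$

The additive term allows for quantization. No uniform bound on $e$ is assumed.

**Problem 1 (Tracking from test error).** Let $z_k=(x_k-x_k^*,u_k-u_k^*)$. Choose $Q$ and a controller, before the network is trained, so that the mean tracking error
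$$J_K=\frac1K\sum_{k<K}\mathbb E\|z_k\|$$
is small for every network with $\hat\varepsilon\le\varepsilon$.

## 3. Regulation with Multiscale Probing

The controller keeps an estimate $\hat d$ of the offset and normally applies $U_k(\hat d)$. It updates $\hat d$ by *probing*, that is, by applying the input that is optimal for a randomly perturbed estimate. If the perturbation is large enough relative to the current error, the probed state resembles a training sample, whatever caused that error. Large probes repair large errors but disturb the plant, so they are made rarely.

Define
$$\Phi=\nu\sqrt{\frac{n}{\ln(2+\sqrt n\,\nu/\varepsilon)}},\qquad \vartheta=\varepsilon+4\Lambda\nu,\qquad r_i=2^i\varepsilon,\qquad b_i=\frac{r_i}{\sqrt i}.$$
Let $i_1$ be the least integer with $r_{i_1}\ge\max\{8\vartheta,\Phi\}$, and set
$$i_{j+1}=\lceil 9i_j/8\rceil,\qquad R_j=r_{i_j},\qquad T_1=\lfloor R_1/(4\nu)\rfloor .$$

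**Algorithm 1: Regulation with multiscale probing**

*Training.* Draw independently a scenario $\theta\sim P$, a scale $i\ge i_1$ with probability $\pi_i=i_1/(i(i+1))$, and $\xi\sim\mathcal N(0,I_n)$. Let $w$, $d$ and $U_\theta$ be the disturbance, offset and solution map of $\theta$. Define $Q$ as the law of the steady state
$$x=h\big(U_\theta(d+5b_i\xi),w\big). \tag{4}$$
Train $\hat p$ on pairs $(q(x),x)$ with $x\sim Q$.

*Control.* Start from a guess $\hat d=\hat d_0$ and use the following routines.

* **Probe$(i)$.** Draw $\xi\sim\mathcal N(0,I_n)$ conditioned on $\|\xi\|^2\le2n$. Apply $u_k=U_k(\hat d+5b_i\xi)$ for one period. Set $\hat d\leftarrow\Pi_{\mathcal B[\hat d,r_i]}(\hat x_{k+1}-h_u(u_k))$.
* **Block$(1)$.** Apply $u_k=U_k(\hat d)$ for $T_1$ periods.
* **Block$(j+1)$.** Store the *anchor* $A\leftarrow\hat d$, local to this call, and run Block$(j)$. Then repeat the following $R_{j+1}/R_j-1$ times:
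  1. Run Probe$(i)$ for $i=i_j+2,\,i_j+1,\dots,i_1$.
  2. Set $\hat d\leftarrow\Pi_{\mathcal B[A,R_{j+1}]}(\hat d)$.
  3. Run Block$(j)$.

Block$(j+1)$ begins with Block$(j)$, so these routines define one infinite schedule. The controller runs that schedule.

The controller uses neither $P$ nor $K$, and it receives no labels during operation. The distribution $Q$ does not depend on the network.

## 4. Tracking Analysis

**Theorem 1 (Tracking bound).** Let Assumptions 1–4 hold, and suppose that
$$\tau\ge\frac1a\ln\big(2048\,\kappa\Lambda L\sqrt n\big). \tag{5}$$
Let $\hat\varepsilon$ be the test error under (4), and let $\|\hat d_0-d_0\|+\|x_0-x_0^*\|\le Z_0$. Then Algorithm 1 satisfies, for every $K\ge1$,
$$J_K\le CL\Big(\varepsilon+\Lambda\nu+\Phi+\frac{\hat\varepsilon^{3/2}}{\varepsilon^{1/2}}+\frac{B_0}{K}\Big), \tag{6}$$
where $B_0=Z_0$ if $Z_0\le4\varepsilon+16\nu$, and $B_0=Z_0+(\varepsilon^2/\nu)(Z_0/\varepsilon)^{9/4}$ otherwise.

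When $\hat\varepsilon\le\varepsilon$, the persistent error is at most $CL(\varepsilon+(\Lambda+\sqrt n)\nu)$. This is linear in perception error and drift, like the estimates based on uniform error. The term $\Phi$ is the cost of probing. Ordinary learning guarantees now give closed-loop guarantees.

**Corollary 1 (Number of labeled images).** Under the hypotheses of Theorem 1, let $\mathcal F$ be a finite class of networks that satisfy Assumption 4 and have error at most $M$ on the support of $Q$. Suppose that some member has test error at most $\varepsilon$. Let $\hat p$ minimize the empirical squared error on at least
$$(M/\varepsilon)^2\ln(2|\mathcal F|/\delta)$$
independent samples from $Q$. With probability at least $1-\delta$ over these samples,
$$J_K\le CL(\varepsilon+\Lambda\nu+\Phi+B_0/K).$$

For networks described by a given number of bits, $\ln|\mathcal F|$ is at most that number. The sample size depends on this description length, and no covering of the state space is needed.

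**Remark 1 (Scope).** The constant $C$ is large and has not been optimized. The controller solves (2) for each commanded offset, instead of taking one gradient step. It occasionally makes large excursions within $\mathcal U_c$, so (6) is a performance guarantee and not a safety guarantee. Theorem 3(ii) shows that the mean in (6) cannot be replaced by a mean square.

## 5. Application to Target Following: Fundamental Limits

Let $n=2m+1\ge3$ and write $x=(x^1,x^2,x^3)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$. The components are the position of a vehicle, the position of its target, and the distance traveled along a road. Consider
$$\dot x=-a\big(x-(u,w)\big),\qquad \phi_k=0,\qquad \psi_k(x)=\tfrac12\|x^1-x^2\|^2, \tag{7}$$
with $u\in\mathbb R^m$ and $w\in\mathbb R^{m+1}$. Assumptions 1 and 2 hold with $\kappa=1$, $\gamma(s)=s/a$ and $L=5$. Take $a$ large enough that (5) holds with $\Lambda=9$.

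A *controller* is any causal, possibly randomized rule that computes $u_k$ from $\hat d_0,\hat x_0,\dots,\hat x_k$. It may know the plant, $P$, $Q$ and $K$. Given $P$ and $Q$, an *admissible instance* consists of a disturbance process, initial data and a perception map such that Assumptions 3 and 4 hold with $\Lambda=9$, the test error under $Q$ is at most $\varepsilon$, and $Z_0\le2\varepsilon+\nu$.

**Theorem 2 (Optimality).** For every odd $n\ge3$, all $\varepsilon,\nu>0$ and every $K\ge12\sqrt n$, there are a ball $\mathcal U_c$ and a distribution $P$ for (7) with the following property. For every distribution $Q$ on $\mathbb R^n$ and every controller, some admissible instance has
$$J_K\ge c_0(\varepsilon+\nu+\Phi).$$

On every admissible instance for the distribution (4), Theorem 1 gives $J_K\le C(\varepsilon+\nu+\Phi)$. The minimax error is therefore determined up to absolute constants, jointly in $\varepsilon$, $\nu$ and $n$. It has order $\varepsilon$ when $\nu\le\varepsilon/\sqrt n$, and order $\nu\sqrt{n/\ln n}$ when $\varepsilon=\nu$. To attain the order $\nu$ of exact state feedback, the ratio $\varepsilon/\nu$ must be exponentially small in $n$.

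For (7), the controller of Cothren et al. (2022b) is
$$u_k=\Pi_{\mathcal U_c}\big(u_{k-1}-\eta(\hat x_k^1-\hat x_k^2)\big),\qquad u_{-1}=x_0^1. \tag{8}$$

**Theorem 3 (Exponential amplification).** Let $n\ge3$ be odd, let $0<\nu\le\varepsilon$, and let $K$ be sufficiently large. There are a ball $\mathcal U_c$ and a distribution $P$ for (7) such that, for every $Q$:

(i) for controller (8) with any $\eta>0$, some admissible instance has $J_K\ge c_0\,\varepsilon\, e^{(n-1)/128}$;

(ii) for every controller, some admissible instance has
$$\Big(\frac1K\sum_{k<K}\mathbb E\|z_k\|^2\Big)^{1/2}\ge c_0\,\varepsilon\, e^{(n-1)/128}.$$

These are worst-case statements, and the constructions use large operating regions. Part (i) shows that better training data alone cannot repair the gradient controller. Part (ii) shows that the pessimism of Dean and Recht (2021) about average errors is justified already for mean-square tracking.

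## 6. Conclusion

Under Assumptions 1–4 and the sampling condition (5), an offline test error controls the mean tracking error of perception-based feedback optimization. For fixed Lipschitz and convexity constants, the optimal order is $\varepsilon+\nu+\Phi$, and multiscale probing attains it. The gradient controller and the mean-square criterion can both suffer an exponential loss. The corresponding question with an unknown $h_u$, or with hard state constraints, remains open here.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Part 1 bounds the accumulated error, path by path, in terms of the probes at which the network fails. Part 2 takes expectations.

*Step $k$* is the period from sample $k$ to sample $k+1$. A run of Block$(j)$ is a *$j$-block*, and its anchor is the estimate at its start. The *children* of a $(j+1)$-block are its $j$-blocks. The probes between two consecutive children, together with the anchor projection, form a *$j$-sweep*. This schedule is deterministic. We use throughout that
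$$i_1\ge3,\qquad R_1\ge8\vartheta\ge32\nu,\qquad R_{j+1}\ge2R_j .$$

Let $\hat d_k$ be the estimate at the start of step $k$, after any anchor projection. Put
$$E_k=\|\hat d_k-d_k\|,\quad X_k=\|x_k-x_k^*\|,\quad G=256L\sqrt n,\quad V_k=E_k+X_k/G .$$
Let $\beta_k=b_i$ if step $k$ is a probe at scale $i$, and $\beta_k=0$ otherwise. Write $u_k=U_k(c_k)$ and $\bar x_k=h(u_k,w_k)$. Then
$$D_k:=\|c_k-d_k\|\le E_k+8\sqrt n\,\beta_k .$$

**(Part 1.a: One step.)** Let $\rho=\kappa e^{-a\tau}$, so that $\Lambda\rho G\le1/8$ by (5). Assumptions 1 and 3 and inequality (3) give
$$s_k:=\|x_{k+1}-\bar x_k\|\le\rho(X_k+LD_k)+2\nu .$$
Since $X_{k+1}\le s_k+LD_k+\nu$, it follows that
$$X_{k+1}\le\rho X_k+2LD_k+3\nu, \tag{A.1}$$
$$X_{k+1}/G\le V_k/128+\beta_k/16+\nu . \tag{A.2}$$
The bound on $s_k$ also gives $\Lambda s_k\le V_k/8+\beta_k/256+2\Lambda\nu$. By Assumption 4, the reading $y_k=\hat x_{k+1}-h_u(u_k)$ satisfies
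$$\|y_k-d_k\|=\|\hat p(q(x_{k+1}))-\bar x_k\|\le\|e(\bar x_k)\|+\Lambda s_k+\varepsilon .$$

Call a probe at scale $i$ a *miss* if $E_k\le r_i$ and $\|e(\bar x_k)\|>b_i/32$. Suppose that $V_k\le r_i$ and the probe is not a miss. Then $d_k\in\mathcal B[\hat d_k,r_i]$, so projecting $y_k$ does not increase its distance to $d_k$. Adding the drift $\nu$ and (A.2), we obtain
$$V_{k+1}\le V_k/4+\beta_k/8+\vartheta\le r_i/2 . \tag{A.3}$$
This remains true after an anchor projection onto a ball that contains $d_{k+1}$.

**(Part 1.b: Blocks.)** Let $T_j$ be the length of a $j$-block and put $m_j=i_j-i_1$. A $j$-sweep has $m_j+3$ steps, so
$$0\le 2^{-m_{j+1}}T_{j+1}-2^{-m_j}T_j\le(m_j+3)2^{-m_j}.$$
The right sides sum to at most $8$, and $T_1\ge8$. Hence $T_1\le2^{-m_j}T_j\le2T_1$, which gives
$$\frac{R_j}{5\nu}\le T_j\le\frac{R_j}{2\nu}. \tag{A.4}$$

Call a $j$-block *good* if $V\le R_j/2$ at its start, and *bad* otherwise. We claim that a good $j$-block with anchor $A$ has the following properties:

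(a) $d_k\in\mathcal B[A,R_j]$ throughout the block;

(b) $V\le8R_j$ throughout the block, and $V\le4R_j$ at its end.

Property (a) follows from (A.4). For (b), note that the anchor of any $l$-block lies within $R_{l+1}$ of its parent's anchor. Outside sweeps, $\hat d$ is the anchor of a 1-block, so it lies within $R_2+\dots+R_j\le2R_j$ of $A$. During an $l$-sweep with $l<j$, the probes move it by at most $8R_l\le4R_j$. Thus $E\le7R_j$ throughout, and $E\le3R_j$ at the end. Since $\beta_k\le2R_j$ in the block, induction with (A.2) gives $X/G\le R_j$. This proves (b).

**(Part 1.c: Sweeps.)** Call a $j$-sweep *regular* if the preceding $j$-block and the enclosing $(j+1)$-block are both good. By (b), it starts with $V\le4R_j=r_{i_j+2}$. By (a), its anchor projection cannot increase $E$. Therefore (A.3) applies to each probe before its first miss. If there is no miss, the sweep ends with $V\le R_1/2$.

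Suppose that its first miss occurs at scale $i$. Just before that probe, $V\le r_i$. That probe and each later one, at scale $i'$, increase $E$ by at most $r_{i'}+\nu\le\frac{33}{32}r_{i'}$. So $E\le3.1r_i$ for the rest of the sweep. Induction with (A.2) gives $X/G\le r_i/8$ after each of these probes. Consequently,
$$V\le4r_i\quad\text{from the first miss through the end of the sweep.} \tag{A.5}$$

**(Part 1.d: Charging errors to misses.)** If a block has a bad child, its *tail* consists of the steps from the start of its first bad child to its own end. Each step lies in finitely many tails, because the blocks starting at time $0$ are good at all sufficiently high levels. We define a penalty $W_k$ in two cases.

*Step $k$ lies in a tail.* Let $\mathsf B$ be the largest block whose tail contains the step, and call $\mathsf B$ *critical*. By maximality, $\mathsf B$, its ancestors, and all their earlier siblings are good. If $\mathsf B$ has level $j$, put $W_k=8R_j$. By (b), $V_{k+1}\le W_k$.

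*Step $k$ lies in no tail.* Then it belongs either to a good 1-block or to a regular sweep. Put $W_k=4r_i$ if the step is at or after the first miss of its sweep and that miss has scale $i$. Otherwise put $W_k=0$.

By (b), (A.3) and (A.5), every step satisfies
$$V_{k+1}\le V_k/4+\beta_k/8+8R_1+W_k . \tag{A.6}$$

Consider a critical $j$-block $\mathsf B$ whose tail starts at $k_0<K$. Its total penalty is at most $8R_jT_j\le4R_j^2/\nu$, and $V_{k_0}>R_{j-1}/2$.

If $k_0=0$, then $R_{j-1}<2V_0\le R_j$. This determines $j$ and requires $Z_0>4\varepsilon+16\nu$. Since $R_j\le2\varepsilon(R_{j-1}/\varepsilon)^{9/8}$, the penalty is at most $CB_0$.

If $k_0>0$, a sweep ends at $k_0$. It separates the largest block starting at $k_0$ from that block's previous sibling. That largest block is either the first bad child of $\mathsf B$, or $\mathsf B$ itself, or an ancestor of $\mathsf B$. In each case its previous sibling and its parent are good, so the sweep is regular. Since the sweep ends with $V>R_{j-1}/2$, it contains a miss. By (A.5), its first miss has a scale $i$ with $R_{j-1}<8r_i$. Hence $i_{j-1}\le i+2$ and $i_j\le9i/8+4$. Charge $\mathsf B$ to this miss.

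A miss is charged by at most one block of each level. The blocks charged to a miss at scale $i$ therefore contribute at most $C(\varepsilon^2/\nu)2^{9i/4}$ in total. The rest of its own sweep contributes at most
$$4r_i(i-i_1+1)\le4r_i^2/R_1\le r_i^2/\nu .$$
Let $\mathcal M_i$ count the misses at scale $i$ in the first $K$ steps. We have shown that
$$\sum_{k<K}W_k\le CB_0+C\frac{\varepsilon^2}{\nu}\sum_{i\ge i_1}2^{9i/4}\mathcal M_i . \tag{A.7}$$

**(Part 2.a: Probability of a miss.)** Fix a step $k<K$ that is a probe at scale $i$. Condition on all exogenous data and all earlier randomization, and suppose that $E_k\le r_i$. Define
$$\mathcal A=\{c:\|e(h(U_k(c),w_k))\|>b_i/32\}.$$
Let $\Gamma_i(\theta_k)$ be the probability of $\mathcal A$ under $\mathcal N(d_k,25b_i^2I_n)$. It depends only on the scenario.

The likelihood ratio of $\mathcal N(\hat d_k,25b_i^2I_n)$ with respect to that Gaussian has $L^4$ norm
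$$\exp\Big(\frac{3E_k^2}{50b_i^2}\Big)\le e^{3i/50}\le2^{i/8}.$$
The conditioning event $\|\xi\|^2\le2n$ has probability at least $1/2$. By Hölder's inequality, the conditional probability of a miss is at most $2\cdot2^{i/8}\Gamma_i(\theta_k)^{3/4}$.

Assumption 3(ii), definition (4) and Markov's inequality give
$$\mathbb E\,\Gamma_i(\theta_k)\le\frac2{\pi_i}\,Q\big(\|e\|>b_i/32\big)\le Ci^3\,4^{-i}(\hat\varepsilon/\varepsilon)^2 .$$
By Jensen's inequality, the probability of a miss is therefore at most
$$Ci^{9/4}\,2^{-11i/8}(\hat\varepsilon/\varepsilon)^{3/2}. \tag{A.8}$$

**(Part 2.b: Summation.)** Each $j$-sweep is preceded by its own $j$-block. By (A.4), at most $5K\nu/R_j$ such sweeps start before sample $K$. Scale $i$ occurs only in sweeps with $R_j\ge r_i/4$, so it is probed at most $40K\nu/r_i$ times. Combining this with (A.7) and (A.8),
$$\mathbb E\sum_{k<K}W_k\le CB_0+CK\frac{\hat\varepsilon^{3/2}}{\varepsilon^{1/2}}\sum_i i^{9/4}2^{-i/8}. \tag{A.9}$$
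The series converges.

For $i\ge4$ we have $b_{i-1}/b_i\le0.58$. Thus the values $\beta_k$ in one $j$-sweep sum to at most $3b_{i_j+2}\le12R_j/\sqrt{i_j}$. Since $i_j\ge(9/8)^{j-1}i_1$,
$$\sum_{k<K}\beta_k\le60K\nu\sum_j i_j^{-1/2}\le CK\nu/\sqrt{i_1}.$$
Put $\chi=\sqrt n\,\nu/\varepsilon$. If $\chi\ge2$, then $2^{i_1}\ge\Phi/\varepsilon\ge\sqrt\chi\ge(2+\chi)^{1/4}$. Hence $i_1\ge\frac14\ln(2+\chi)$, and this also holds for $\chi<2$ because $i_1\ge3$. It follows that
$$\sqrt n\sum_{k<K}\beta_k\le CK\Phi . \tag{A.10}$$

Summing (A.6) gives
$$\sum_{k\le K}V_k\le\frac43\Big(Z_0+8KR_1+\sum_{k<K}(\beta_k/8+W_k)\Big).$$
Also $\|z_k\|\le X_k+LD_k$ by (3). Summing (A.1), with $\rho\le1/2$, yields
$$\sum_{k<K}\|z_k\|\le2Z_0+6K\nu+5L\sum_{k<K}\big(V_k+8\sqrt n\,\beta_k\big).$$
Now use (A.9), (A.10) and $R_1\le2\max\{8\vartheta,\Phi\}$ to obtain (6). ∎

### A.2 Proof of Corollary 1

A random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and $\mathbb Ee^{Z}\le e^{2\mathbb EZ}$. Apply Chernoff's bound to the squared errors divided by $M^2$, and take a union bound. With probability at least $1-\delta$, two statements hold:

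* every member of $\mathcal F$ has mean squared error at most twice its empirical value plus $2\varepsilon^2$;
* a fixed member with test error at most $\varepsilon$ has empirical value at most $3\varepsilon^2$.

The minimizer then has $\hat\varepsilon^2\le8\varepsilon^2$, and Theorem 1 applies. ∎

### A.3 Proofs of Theorems 2 and 3

The target makes occasional excursions in random directions. The network conceals each excursion on a cone that any fixed training distribution is unlikely to visit. In all constructions, $\mathcal U_c$ is a ball containing the first $m$ components of $w(t)$ for all $t$. The first two components of $x_k^*$ then coincide, so $\|z_k\|\ge\|x_k^1-x_k^2\|/\sqrt2$.

**(Part 1.a: A random road.)** Put $\omega=\nu/16$. Fix integers $N\ge1$ and $H\ge3N$, and numbers $\alpha\in(0,1/4]$ and $g_0\ge0$. Divide $[0,\infty)$ into segments of length $H$. Independently for each segment, draw a fair coin, a uniform unit vector $v\in\mathbb R^m$, and a uniform offset $o\in\{0,\dots,H-2N-1\}$.

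Define a height $g$ as follows. On heads, its value at position $o+t$ of the segment is $\omega\min\{t,2N-t\}$ for $t=0,\dots,2N$, and it is zero at the other integers. On tails, and on the negative axis, it is zero. Between integers, set
$$g(l+s)=g(l)+\big(g(l+1)-g(l)\big)\sin^2(\pi s/2),\qquad 0\le s\le1 .$$

The perception error is $e=(0,e^2,0)$, where
$$e^2(x)=-v\,\min\Big\{g,\ g_0+4\big(\langle x^2-x^1,v\rangle-\alpha\|x^2-x^1\|\big)_+\Big\}$$
and $g,v$ are evaluated at $x^3/\omega$. This map is $8$-Lipschitz within each segment and vanishes at the segment boundaries. So Assumption 4 holds with $\Lambda=9$.

For a fixed unit vector $v_0$, we have $\mathbb P(\langle v_0,v\rangle>\alpha)\le e^{-m\alpha^2/2}$ (Ball, 1997, Lemma 2.2). At any fixed position, $\mathbb P(g>0)\le6N/H$, independently of $v$. Hence, for every $x$,
$$\mathbb E\|e(x)\|^2\le\min\{1,6N/H\}\big(g_0^2+\omega^2N^2e^{-m\alpha^2/2}\big). \tag{A.11}$$

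**(Part 1.b: The disturbance.)** Draw $Y$ uniformly from a large ball in $\mathbb R^m$. Independently, draw $I$ uniformly from $\{0,\dots,3K-1\}$. Set $x^3(t)=\omega(I+t/\tau)$. Let $x^2=Y$ until the first segment boundary is reached, and $x^2=Y+gv$ afterwards. These trajectories are produced by
$$w=(x^2,x^3)+(\dot x^2,\dot x^3)/a .$$
Since $a\tau\ge1$, we have $\tau\|\dot w\|\le\omega(\pi/2+\pi^2/2+1)\le\nu/2$. This gives Assumption 3(i). Take $x_0^1=Y$ and $\hat d_0=d_0$, so that $Z_0\le\nu$.

At the samples $\dot x^2=0$, so $w_k=(x_k^2,\ \omega(I+k)+\omega/(a\tau))$. Enlarge the radius of the ball of $Y$ by $\omega N+\varepsilon$. Let $P$ be the uniform law on the product of this enlarged ball with the grid $\{\omega l+\omega/(a\tau):0\le l<4K\}$. For a large enough original radius, the law of $w_k$ is at most $\frac32\cdot\frac43P=2P$ for every road and every $k<K$. The distribution $P$ does not depend on the road, on $Q$, or on the controller. When several values of $N$ are used, we define $P$ and $\mathcal U_c$ with the largest.

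**(Part 1.c: Fixing the road.)** Let $K\ge4H$ and $p\in\{1,2\}$. Call a segment *full* if its $H$ integer positions are all visited before sample $K$. There are at least $K/(2H)$ full segments. The *loss* of such a segment is the sum of $\|x_k^1-x_k^2\|^p$ over its samples.

Suppose that $\mathbb E\|e(x)\|^2\le\varepsilon^2/8$ for all $x$. Suppose also that, given $I$, each full segment has loss at least $S_0$ with probability at least $1/4$. We claim that, for every $Q$, some road has test error at most $\varepsilon$ and
$$\frac1K\sum_{k<K}\mathbb E\|x_k^1-x_k^2\|^p\ge\frac{S_0}{16H}. \tag{A.12}$$

Indeed, let $F\in[0,1]$ be the fraction of full segments with loss at least $S_0$. Then $\mathbb EF\ge1/4$. By Fubini's theorem and Markov's inequality, the test error exceeds $\varepsilon$ with probability at most $1/8$. So some road with test error at most $\varepsilon$ has $\mathbb E[F\mid\text{road}]\ge1/8$, which gives (A.12).

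**(Part 1.d: Concealment.)** Fix a full segment. Condition on $Y$, $I$, the controller's randomization and all other segments. Let $\Delta_l$, for $0\le l<H$, be the values that $x^1-Y$ takes in this segment if its coin is tails. They do not depend on $(v,o)$, and the loss under tails is $S=\sum_l\|\Delta_l\|^p$.

Suppose that the coin is heads and that, for each $t=1,\dots,N$, either $\omega t\le g_0$ or
$$\alpha\|\Delta_{o+t}\|\le\omega t/4\quad\text{and}\quad\langle\Delta_{o+t},v\rangle\le\omega t/4 . \tag{A.13}$$
If $x^1-Y=\Delta_{o+t}$ at position $o+t$, then $x^2-x^1=\omega tv-\Delta_{o+t}$. Under (A.13),
$$\langle x^2-x^1,v\rangle-\alpha\|x^2-x^1\|\ge\omega t/4 .$$
In either case $e^2=-\omega tv$, so the estimate equals the one received under tails. By induction and causality, $x^1-Y=\Delta_{o+t}$ for all $t\le N$. Moreover, $\|x^1-x^2\|\ge3\omega t/4$ at each $t$ where (A.13) holds.

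**(Part 2: Theorem 2.)** Put $\chi=\sqrt n\,\nu/\varepsilon$ and
$$N=\Big\lfloor\tfrac12\sqrt{m/\ln(2+\chi)}\Big\rfloor .$$
Then $N^2\le m$ and $\Phi\le2\sqrt3\,(N+1)\nu$.

Suppose first that $N\ge4$. Take $H=3N$, $\alpha=1/N$, $g_0=0$, $p=1$ and $S_0=\omega N^2/24$. We have $K\ge4H$, and (A.11) is at most $\omega^2N^2/(2+\chi)^2\le\varepsilon^2/8$.

If $S\ge S_0$, tails gives the required loss. Otherwise, put $\lambda=\omega N/4$, so that the first condition in (A.13) reads $\|\Delta_{o+t}\|\le\lambda t$. The offset is uniform on $N$ values, and $\mathbb E\langle\Delta,v\rangle^2=\|\Delta\|^2/m$. By a union bound and Chebyshev's inequality, (A.13) fails for some $t$ with probability at most
$$\frac1N\sum_l\sum_{t\ge1}\Big[\mathbf 1\{\|\Delta_l\|>\lambda t\}+\mathbf 1\{\|\Delta_l\|\le\lambda t\}\frac{16\|\Delta_l\|^2}{m\omega^2t^2}\Big].$$
Since $\sum_{t\ge\max\{1,s\}}t^{-2}\le2/s$ for $s>0$, this is at most
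$$\frac SN\Big(\frac1\lambda+\frac{32\lambda}{m\omega^2}\Big)\le\frac{12S}{\omega N^2}\le\frac12 .$$
When (A.13) holds for all $t$, heads gives a loss of at least $3\omega N^2/8\ge S_0$. In both cases the loss is at least $S_0$ with probability at least $1/4$. By (A.12), some admissible instance has $J_K\ge c_0\nu N\ge c_0(\nu+\Phi)$.

If $N<4$, then $\Phi\le14\nu$. Use instead the road with $N=1$ and $H=3$, and take $e\equiv0$. At position $1$ of a segment, $x^1=Y+\Delta_1$ regardless of the coin. One of $\|\Delta_1\|$ and $\|\Delta_1-\omega v\|$ is at least $\omega/2$. So (A.12) applies with $S_0=\omega/2$, and again $J_K\ge c_0(\nu+\Phi)$.

Finally, fix a unit vector $v_0$. Consider the two instances with $x^2\equiv Y\pm\varepsilon v_0$ and $e\equiv(0,\mp\varepsilon v_0,0)$. In both, take $x^3$ as before, $x_0^1=Y$, and $\hat d_0=(0,Y,\omega I+\omega/(a\tau))$. Both are admissible, and they give the controller identical data. At each sample their two values of $\|x^1-x^2\|$ sum to at least $2\varepsilon$, so one instance has $J_K\ge\varepsilon/\sqrt2$. The larger of the two lower bounds proves Theorem 2. ∎

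**(Part 3: Theorem 3(i).)** Take $\alpha=1/4$, $g_0=0$, $N=\lfloor\varepsilon e^{m/64}/(3\omega)\rfloor\ge5$ and $H=3N$. Then (A.11) is at most $\varepsilon^2/9$.

While $x^1=Y$, the target is at $Y$ or at $Y+gv$, and in both cases $\hat x^1=\hat x^2=Y$. So controller (8) applies $u_k=Y$ forever. Every full segment with heads has loss $\omega N^2$ for $p=1$. By (A.12), $J_K\ge c_0\omega N\ge c_0\varepsilon e^{m/64}$.

**(Part 4: Theorem 3(ii).)** Take $p=2$, $\alpha=1/4$, and
$$\sigma=\frac{\varepsilon e^{m/64}}{56},\qquad t_0=\Big\lceil\frac{96\sigma^2}{\omega^2}\Big\rceil,\qquad g_0=\omega t_0,\qquad H=\Big\lfloor\frac{\omega^2N^3}{16\sigma^2}\Big\rfloor .$$
Choose $N$ so large that $N\ge2t_0e^{m/64}$ and $H\ge3N$. Then $H\ge\omega^2N^3/(32\sigma^2)$, so (A.11) is at most $384\sigma^2e^{-m/32}\le\varepsilon^2/8$.

Let $S_0=H\sigma^2$. If $S\ge S_0$, tails gives the required loss. Otherwise, since there are at least $H/3$ offsets, the probability that $\|\Delta_{o+t}\|>\omega t/4$ for some $t_0<t\le N$ is at most
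$$\frac3H\sum_l\sum_{t>t_0}\frac{16\|\Delta_l\|^2}{\omega^2t^2}\le\frac{48\sigma^2}{\omega^2t_0}\le\frac12 .$$
Outside this event, Part 1.d applies, and heads gives a loss of at least
$$\sum_{N/2<t\le N}(3\omega t/4)^2\ge\omega^2N^3/16\ge S_0 .$$
By (A.12), some admissible instance has $\frac1K\sum_{k<K}\mathbb E\|z_k\|^2\ge\sigma^2/32$. Since $m=(n-1)/2$, Theorem 3 follows. ∎
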